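\documentclass[amsmath,amssymb,pre]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Freezing and random-energy statistics in multi-index matching, for every $d\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that the $d$-partite matching problem with independent exponential or uniform costs has a frozen glassy phase for every $d\geq 3$, as predicted by Martin, M\'ezard and Rivoire. The entropy vanishes continuously at an inverse temperature $\beta_c\in(0,\infty)$. For $\beta>\beta_c$ the Gibbs weights of individual matchings converge to the Poisson--Dirichlet law with parameter $\beta_c/\beta$. The spacings between the lowest energies converge to independent exponential variables with rates $\beta_c,2\beta_c,3\beta_c,\dots$, and the corresponding matchings differ in a positive fraction of their hyperedges. The proof uses neither a second moment computation nor a perturbation of the model. It identifies $\beta_c$ through the limiting free energy, but does not give its numerical value.
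\end{abstract}

\maketitle

\section{Introduction}

How many solutions of a random optimization problem lie just above the optimum, and how far apart are they? For the assignment of $M$ jobs to $M$ people, all good solutions are close to the best one~\cite{Aldous}. Martin, M\'ezard and Rivoire~\cite{MMR04,MMR05} argued that the answer changes completely when a third index is added. In their picture the system freezes at a positive temperature into a few isolated matchings, whose energies behave like the lowest levels of the random energy model (REM). They attributed this to the hard constraints of the problem. The picture is surprising, because the energies of different matchings are strongly correlated. Numerically, the optimum even fluctuates on the scale $\sqrt M$, whereas the REM optimum has bounded fluctuations.

We prove this picture for every $d\geq3$, including the case $d=3$ on which the numerical evidence was gathered. A single constant $\beta_c$ is at once the point where the entropy vanishes, the parameter of the Gibbs weights, and the inverse mean of the limiting gap above the ground state.

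We obtain these statements without solving the model. A random instance contains a small density of hyperedges all of whose nodes have very many cheap alternatives. We show that two distinct low-energy matchings almost never share such a hyperedge. The costs of these hyperedges therefore play the role of the independent energies of the REM, and an integration by parts over them determines the law of the Gibbs weights.

Section~\ref{sec:def} defines the problem, reviews earlier work and states the theorem. Section~\ref{sec:bounds} gives a priori bounds and contains the key use of $d\geq3$. Section~\ref{sec:free} treats the free energy, and Sec.~\ref{sec:special} the special hyperedges just described. The theorem is proved in Sec.~\ref{sec:frozen}. Two technical arguments are placed in the appendices.

\section{Multi-index matchings}\label{sec:def}

\subsection{Definitions}

Let $A_1,\dots,A_d$ be disjoint sets of $M$ nodes. Each $d$-uplet $a\in A_1\times\dots\times A_d$ is a hyperedge with a cost $c_a$, and the costs are independent and identically distributed. A matching $\cM$ is a set of hyperedges covering every node exactly once. We write $n_a=\one[a\in\cM]$ and
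\begin{equation}
\xi_a=M^{d-1}c_a,\qquad H(\cM)=\sum_{a\in\cM}\xi_a,\qquad Z=Z_M(\beta)=\sum_{\cM}e^{-\beta H(\cM)}.
\end{equation}
List the matchings as $\cM_0,\cM_1,\dots$ by increasing energy $E_0<E_1<\cdots$. Their Gibbs weights are $w_k=e^{-\beta E_k}/Z$. The distance between two matchings is $D(\cM,\cM')=|\cM'\setminus\cM|/M$.

Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate one on $(0,\infty)$. For $0<\alpha<1$, the Poisson--Dirichlet law ${\rm PD}(\alpha)$ is the law of the sequence $(\Gamma_k^{-1/\alpha})_{k\geq1}$ divided by its sum~\cite{PitmanYor}.

\subsection{Physical approach}

The case $d=2$ was solved by M\'ezard and Parisi with a replica symmetric Ansatz~\cite{MP85}. For $d\geq3$, the authors of~\cite{MMR04,MMR05} found that the replica symmetric entropy becomes negative at low temperature. They proposed that the system freezes where this entropy vanishes, as in the REM~\cite{Derrida}. For $d=3$ this gives $\beta_c\simeq0.412$ and $E_0/M\to3.126$. By exact enumeration up to $M=22$ they observed an exponentially distributed gap $E_1-E_0$, a density of levels growing like $e^{\beta_c(E-E_0)}$, and a macroscopic distance between $\cM_0$ and $\cM_1$. They asked for a rigorous account of this glassy phase.

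\subsection{Mathematical approach}

For $d=2$, Aldous~\cite{Aldous} proved the $\zeta(2)$ limit and \emph{asymptotic essential uniqueness}: matchings with energy $E_0+o(M)$ are at distance $o(1)$ from the optimum. The free energy at positive temperature was computed recently by Shkrob~\cite{Shkrob}. For $d\geq3$, Frieze and Sorkin~\cite{FS} found the order of $E_0$ up to a logarithm. Frankston, Kahn, Narayanan and Park~\cite[Corollary 1.8]{FKNP} removed the logarithm: for exponential costs,
\begin{equation}\label{eq:fknp}
\E[E_0]\leq C_0M,\qquad C_0=C_0(d).
\end{equation}
This is the only result about matchings that we use. In the planted version of the problem, Villani and Yang~\cite{VY} showed that the planted matching is far from all others.

Poisson statistics of the lowest levels are known for the REM and its hierarchical versions~\cite{BK}, and for the critical points of spherical pure $p$-spin models~\cite{SZ}. Those proofs rest on explicit independence or on sharp moment estimates. Another route to Poisson--Dirichlet weights goes through the Ghirlanda--Guerra identities~\cite{GG,Talagrand}. These hold for those terms of the Hamiltonian in which the free energy is differentiable~\cite{Panchenko10}, and the full family is usually enforced by a small perturbation, as in~\cite{Panchenko26}; see~\cite{AL} for recent work on unperturbed spin glasses. A perturbation is not an option here, since it would alter the energy gaps that we want to compute. We follow the Ghirlanda--Guerra route, but find the required term inside the model.

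Our interpolations descend from~\cite{GT,BGT}. The use of convexity at a constraint node is close to~\cite{Montanari}, and the reserve of unattached hyperedges in Appendix~\ref{app:A} is close to~\cite{Salez}. Proposition~\ref{prop:private} plays the role of Minami's estimate for random operators~\cite{Minami}.

\subsection{Main result}

\begin{theorem}\label{thm}
Let $d\geq3$, and let the costs $c_a$ be exponential with mean one or uniform on $[0,1]$. There are constants $\beta_c\in(0,\infty)$ and $e_0$, and a function $f$, all depending only on $d$, such that the following hold as $M\to\infty$.

{\rm (i) Freezing.} In probability, $E_0/M\to e_0$ and $-(\beta M)^{-1}\ln Z\to f(\beta)$ for every $\beta>0$. The function $f$ is continuously differentiable. The entropy $s(\beta)=\beta^2f'(\beta)$ is positive for $\beta<\beta_c$. For $\beta\geq\beta_c$, $s(\beta)=0$ and $f(\beta)=e_0$.

{\rm (ii) Gibbs weights.} If $\beta\leq\beta_c$, then $w_0\to0$ in probability. If $\beta>\beta_c$, then $(w_0,w_1,\dots)$ converges in law in $\ell^1$ to ${\rm PD}(\beta_c/\beta)$.

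{\rm (iii) Excited states.} For every fixed $k$, the spacings $E_1-E_0,\dots,E_k-E_{k-1}$ converge in law to independent exponential variables with rates $\beta_c,2\beta_c,\dots,k\beta_c$.

{\rm (iv) Distances.} For fixed $k\neq l$, $\ \lim_{\delta\to0}\limsup_{M\to\infty}\P[D(\cM_k,\cM_l)\leq\delta]=0$.
\end{theorem}

Part (iii) says that, seen from the ground state, the spectrum is that of a Poisson process with intensity $e^{\beta_cE}dE$. In particular $\P[E_1-E_0>x]\to e^{-\beta_cx}$, and the limiting process has mean density $\beta_ce^{\beta_cx}$ at excitation energy $x>0$. By (iii) and (iv), asymptotic essential uniqueness fails for every $d\geq3$.

We do not prove that $f$ is given by the replica symmetric formula for $\beta<\beta_c$. The predicted numerical values of $\beta_c$ and $e_0$ are therefore not established here.

\section{Scaling and a priori bounds}\label{sec:bounds}

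\subsection{Poisson reformulation}

It is convenient to give each $d$-uplet a Poisson process of costs $\xi$ on $[0,\infty)$, with rate $M^{1-d}$, and to treat each point as a separate hyperedge. Keeping only the smallest cost on each $d$-uplet gives back the exponential model. The ratio of the two partition functions is at least one, and its conditional mean given the smallest costs is $(1+M^{1-d}/\beta)^M\to1$. Hence the ratio tends to one, and the total variation distance between the two Gibbs measures tends to zero, in probability. Appendix~\ref{app:B} proves the same for uniform costs. We work in the Poisson model unless stated otherwise.

We use two standard facts about Poisson processes~\cite[Theorems 4.4 and 20.4]{LP}. The \emph{Mecke formula} says that the expected sum of a function over $k$-tuples of distinct points is obtained by inserting $k$ extra points and integrating them against the intensity. The \emph{Harris inequality} says that a bounded increasing function and a bounded decreasing function of the process are negatively correlated.

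Replicas $\cM^1,\cM^2,\dots$ are independent samples from the Gibbs measure, $\langle\cdot\rangle$ is the average over them, and $\P$ is the joint law of instance and replicas. We put $D_{12}=D(\cM^1,\cM^2)$ and
\begin{equation}
\alpha_M(\beta)=\P[\cM^1\neq\cM^2].
\end{equation}
Positive constants $c,C$ may depend on $d$ and $\beta$. They can be chosen uniformly for $\beta$ in a compact subset of $(0,\infty)$.

\subsection{Annealed bound and cavity ratio}

The annealed partition function is $\E[Z]=(M!)^{d-1}(\beta M^{d-1})^{-M}\leq\beta^{-M}$, while $Z\geq e^{-\beta E_0}$. Split the Poisson process into $j$ independent processes of equal rate. Applying (\ref{eq:fknp}) and Markov's inequality to each gives $\P[E_0>2C_0jM]\leq2^{-j}$. Thus $M^{-1}\ln Z$ is bounded in $L^2$.

By Jensen's inequality, $\beta\langle H\rangle\leq2\ln[Z(\beta/2)/Z(\beta)]$. So $\langle H\rangle/M$ is also bounded in $L^2$, and
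\begin{equation}\label{eq:ebar}
\E\langle H\rangle\leq\bar eM,\qquad \bar e=2C_0+(2/\beta)\max\{0,\ln(2/\beta)\}.
\end{equation}
If a term bounded by $M$ is added to $-\beta H$, the same bound holds with $\bar e+4/\beta$ in place of $\bar e$.

For a set $B$ of nodes, let $Z(-B)$ be the partition function with $B$ removed. For a fixed $d$-uplet $a$, the \emph{cavity ratio} is $W=Z(-a)/Z$. Inserting a hyperedge of cost $\xi$ on $a$ multiplies $Z$ by $1+e^{-\beta\xi}W$, and this hyperedge is then occupied with probability $p(\xi)=e^{-\beta\xi}W/(1+e^{-\beta\xi}W)$.

\begin{lemma}\label{lem:cav}
Let $X=\beta^{-1}\ln(1+W)$. Then $\E[X^2]\leq2\bar e$, $\ \P[X\geq1/2]\geq1/(8\bar e)$, and $\alpha_M(\beta)\geq c$. Moreover, for $K>0$,
\begin{equation}\label{eq:active}
\E\Big\langle\sum_{a\in\cM^2\setminus\cM^1}\xi_a\one[\xi_a>K]\Big\rangle\leq\frac{2\bar eM}{\beta K}.
\end{equation}
\end{lemma}

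\begin{pf}
The Mecke formula gives $\E\sum_ah(\xi_a,\langle n_a\rangle)=M\int_0^\infty\E[h(\xi,p(\xi))]\,d\xi$ for $h\geq0$. We have $X=\int p\,d\xi$, and $X^2/2\leq\int\xi p\,d\xi$ because $0\leq p\leq1$. Hence $\E[X]=1$ and $\E[X^2]\leq2\bar e$. The Paley--Zygmund inequality gives the second claim.

Since $p'=-\beta p(1-p)$, we have $\alpha_M\geq\E\langle D_{12}\rangle=\E\int p(1-p)\,d\xi=\E[p(0)]/\beta\geq c$. Finally,
\[
\int_K^\infty\xi p(1-p)\,d\xi\leq\frac1K\int_0^\infty\xi^2p(1-p)\,d\xi=\frac2{\beta K}\int_0^\infty\xi p\,d\xi ,
\]
which gives (\ref{eq:active}).
\end{pf}

\subsection{Distances}

The next lemma expresses the hardness of the constraints: a matching cannot be changed cheaply on a small set of nodes.

\begin{lemma}\label{lem:iso}
For $d\geq3$ and all $M,\beta,\delta$, $\ \P[0<D_{12}\leq\delta]\leq10(\bar e\delta/\beta)^{1/3}$.
\end{lemma}

\begin{pf}
Let $\epsilon=(\bar e\delta/\beta)^{1/3}$. We may assume $\epsilon\leq1/2$. Call a matching $\cM$ \emph{flexible} if there is a matching $\cM'\neq\cM$ such that $\cM'\setminus\cM$ has total cost at most $\epsilon M$. Insert a fixed matching into a random instance. Summing over the number $k$ of replaced hyperedges, the probability that it is flexible is at most
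\[
\sum_{k=1}^M\binom Mk(k!)^{d-1}M^{(1-d)k}\frac{(\epsilon M)^k}{k!}\leq\sum_{k=1}^M\epsilon^k\Big(\frac{k!}{M^k}\Big)^{d-3}\leq2\epsilon .
\]
Flexibility of the inserted matching is an increasing function of the instance, and its Gibbs weight is a decreasing function. The Mecke formula and the Harris inequality therefore give $\P[\cM^1\text{ is flexible}]\leq2\epsilon$.

Suppose that $\cM^1$ is not flexible and $0<D_{12}\leq\delta$. Put $K=\epsilon/(2\delta)$. The hyperedges of $\cM^2\setminus\cM^1$ with cost above $K$ must then have total cost at least $\epsilon M/2$. By (\ref{eq:active}), this has probability at most $8\bar e\delta/(\beta\epsilon^2)=8\epsilon$.
\end{pf}

Taking $\delta=1$ shows that $\sup_M\alpha_M(\beta)\to0$ as $\beta\to\infty$.

\section{Free energy}\label{sec:free}

We need the convergence and self-averaging of the free energy as tools. They follow by comparing a system with a union of smaller ones.

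\begin{lemma}\label{lem:blocks}
Fix $r$ and $\beta_1,\dots,\beta_r>0$. Let $M=M_1+\dots+M_r$ with $\lambda_\sigma=M_\sigma/M\geq1/(2r)$, and define $\beta$ by $1/\beta=\sum_\sigma\lambda_\sigma/\beta_\sigma$. Let $Z^{(\sigma)}$ be independent and distributed as $Z_{M_\sigma}(\beta_\sigma)$. If $h(Z)=\ln Z$, or $h(Z)=\ln[Z/(z+Z)]$ with $z>0$, then
\[
\E\,h(Z_M(\beta))\geq\E\,h\big(Z^{(1)}\cdots Z^{(r)}\big)-O(\sqrt M),
\]
uniformly in $z$.
\end{lemma}

\begin{pf}
Give each node $i$ a type in $\{0,1,\dots,r\}$. Put $\omega_\sigma(i)=\lambda_\sigma$ if $i$ has type $0$, and $\omega_\sigma(i)=\one[i\text{ has type }\sigma]$ otherwise. On the $d$-uplet $(i_1,\dots,i_d)$, let hyperedges with label $\sigma$ appear at rate $M_\sigma^{1-d}\prod_j\omega_\sigma(i_j)$ per unit cost, and give them the Boltzmann weight $e^{-\beta_\sigma\xi}$. When all types are $0$, the partition function is distributed as $Z_M(\beta)$.

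Condition on the hyperedges that avoid a node $i$. Then $Z$ is the sum of the points of a Poisson process, with one point for each hyperedge containing $i$. The intensity of this process is linear in $(\omega_\sigma(i))_\sigma$. If $i$ has type $\tau$, the conditional mean of $e^{-TZ}$ is therefore $e^{-G_\tau(T)}$, where $G_0=\sum_\sigma\lambda_\sigma G_\sigma$. Now
\[
\ln Z=\int_0^\infty(e^{-T}-e^{-TZ})\frac{dT}T,\qquad \ln\frac Z{z+Z}=-\int_0^\infty(1-e^{-Tz})e^{-TZ}\frac{dT}T .
\]
By convexity of the exponential, replacing the type $0$ of $i$ by a random type with law $(\lambda_\sigma)$ does not increase $\E\,h(Z)$.

In each $A_j$, make such replacements one node at a time, and stop as soon as some type $\sigma$ has been used $M_\sigma$ times. By Hoeffding's inequality, the expected number of nodes left with type $0$ is $O(\sqrt M)$. Use these nodes to complete the classes of types into $r$ blocks, block $\sigma$ having $M_\sigma$ nodes in each $A_j$. Such a completion exists at every stage, so $\ln Z$ is integrable throughout.

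Keep only the hyperedges with label $\sigma$ inside block $\sigma$. This can only decrease $Z$. Block $\sigma$ is then a standard instance of size $M_\sigma$ in which the costs of hyperedges containing a node of type $0$ have been multiplied by at most $(2r)^d$. By Jensen's inequality, (\ref{eq:ebar}) and symmetry, these multiplications lower $\ln Z$ by $O(\sqrt M)$ in expectation. Since $h$ is increasing and 1-Lipschitz in $\ln Z$, the lemma follows.
\end{pf}

\begin{proposition}\label{prop:free}
For every $\beta>0$, $M^{-1}\ln Z_M(\beta)$ converges in $L^1$ to a constant $\phi(\beta)$. The function $\phi$ is convex and continuously differentiable.
\end{proposition}

\begin{pf}
With $r=2$, Lemma~\ref{lem:blocks} shows that $\E\ln Z_M$ is superadditive up to $O(\sqrt M)$ when the ratio of the two sizes lies in $[1/2,2]$. By a theorem of de Bruijn and Erd\H os~\cite[Theorem 23]{dBE}, this implies that $M^{-1}\E\ln Z_M$ has a limit $\phi(\beta)$. The limit is finite by Sec.~\ref{sec:bounds}, and it is convex.

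Next take $r$ nearly equal blocks and the second function $h$, with $z=e^{M\phi}$. It differs from $-(M\phi-\ln Z)_+$ by at most $\ln2$. The $\ln Z^{(\sigma)}$ are independent with variance at most $C(M/r)^2$, so
\[
\limsup_MM^{-1}\E(M\phi-\ln Z_M)_+\leq C/\sqrt r .
\]
As $r$ is arbitrary and the means converge, convergence holds in $L^1$.

Finally, two equal blocks at different temperatures show that $\phi$ is concave in $1/\beta$. This gives $\phi'(\beta^-)\geq\phi'(\beta^+)$. Convexity gives the reverse inequality, and a differentiable convex function is $C^1$.
\end{pf}

We set $f(\beta)=-\phi(\beta)/\beta$. Then $s=\phi-\beta\phi'$ is continuous and nonincreasing.

\section{Special hyperedges}\label{sec:special}

\subsection{Definition and self-averaging}

Call a hyperedge \emph{light} if $\xi_a\leq1$. The \emph{degree} of a node is the number of light hyperedges containing it, a Poisson variable of mean one. Fix an integer $N\geq1$. A light hyperedge is \emph{special} if each of its $d$ nodes has degree $N+1$. For a measurable $\psi:[0,1]\to[-1,1]$, put
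\begin{equation}
U_\psi(\cM)=\sum_{a\in\cM,\ a\text{ special}}\psi(\xi_a),\qquad Z_M(\beta,t)=\sum_\cM e^{-\beta H(\cM)+tU_\psi(\cM)}.
\end{equation}
The parameter $t$ only serves to generate the law of $U_\psi$. The Gibbs measure is always taken at $t=0$. We always let $M\to\infty$ first, with $N$ fixed.

\begin{proposition}\label{prop:diff}
Let $Z_M'$ be the partition function of an independent instance. For $0<t\leq1$,
\[
\limsup_{M\to\infty}\frac1M\,\E\Big(\ln Z_M(\beta,t)+\ln Z_M'(\beta,-t)-2M\phi(\beta)\Big)_+\leq Ct^{3/2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:A}. The idea is that mixing the two systems cancels the opposite perturbations to first order.

\begin{corollary}\label{cor:conc}
$\E\big\langle|U_\psi-\E\langle U_\psi\rangle|\big\rangle=o(M)$.
\end{corollary}

\begin{pf}
Let $U$ and $U'$ be the values of $U_\psi$ on Gibbs samples from two independent instances. Propositions~\ref{prop:free} and~\ref{prop:diff} give
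$\limsup M^{-1}\E(\ln\langle e^{t(U-U')}\rangle)_+\leq Ct^{3/2}$.
If the event $U-U'>\epsilon M$ has Gibbs probability at least $\eta$, this logarithm is at least $t\epsilon M+\ln\eta$. The probability of such a pair of instances is thus at most $C\sqrt t/\epsilon+o(1)$, and $t$ is arbitrary. By symmetry $(U-U')/M\to0$ in probability. Since it is bounded, it tends to zero in $L^1$.
\end{pf}

\subsection{Distinct matchings rarely share special hyperedges}

In this subsection and in Sec.~\ref{sec:frozen} we take $\psi(\xi)=\xi(1-\xi)$. Put
\begin{equation}
u_M=\frac{\E\langle U_\psi\rangle}M,\qquad Q_{kl}=\frac1M\sum_{a\text{ special}}\psi(\xi_a)\,n_a^kn_a^l ,
\end{equation}
where $n_a^k$ refers to replica $k$.

\begin{proposition}\label{prop:private}
For each $N$, $\liminf_Mu_M>0$. Moreover
\[
\E\big\langle Q_{12}\one[\cM^1\neq\cM^2]\big\rangle\leq\epsilon_Nu_M+o(1),
\]
where $\epsilon_N\to0$ as $N\to\infty$, locally uniformly in $\beta$.
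\end{proposition}

\begin{pf}
Choose a uniformly random $d$-uplet $a$, and condition the instance on each node of $a$ having degree $N$. This event has probability $\kappa_M\to(eN!)^{-d}$. Up to an error $o(1)$ in total variation, the conditioned instance is obtained from an unconditioned one as follows. Delete the light hyperedges that meet $a$. Then insert $N$ light hyperedges at each node of $a$, with independent uniform costs and independent uniform remaining nodes.

Let $Z^*$ be the partition function of the conditioned instance, and let $Y=Z(-a)$, which is unaffected by these changes. With $p^*(\xi)=e^{-\beta\xi}Y/(Z^*+e^{-\beta\xi}Y)$, the Mecke formula gives
\begin{equation}\label{eq:u}
u_M=\kappa_M\bar p_M,\qquad\bar p_M=\int_0^1\psi(\xi)\,\E[p^*(\xi)]\,d\xi .
\end{equation}

\emph{Step 1: a lower bound on $\bar p_M$.} Skip the deletions, and let $Z_j$ be the partition function after the insertions at the first $j$ nodes of $a$. Thus $Z_0=Z$ and $Z^*\leq Z_d$. A matching uses only one hyperedge at each node, so
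\[
Z_j/Z_{j-1}\leq1+\sum_{k=1}^NW_{jk},
\]
where $W_{jk}$ is the cavity ratio, in instance $j-1$, of the $k$-th $d$-uplet inserted at the $j$-th node. This $d$-uplet is uniform and independent of instance $j-1$.

Inserting $N$ light hyperedges at a uniform node of $A_j$ multiplies the law of a standard instance by the density
\[
\frac1M\sum_{i\in A_j}\deg(i)\,(\deg(i)-1)\cdots(\deg(i)-N+1).
\]
This is an average of independent, identically distributed variables of mean one, so it tends to one in $L^1$. By induction, each instance $j$ is within $o(1)$ of a standard instance in total variation.

Lemma~\ref{lem:cav} now gives $\P[1+W_{jk}>e^{\beta x}]\leq2\bar e/x^2+o(1)$. Take $x^2=32d\bar e^2N$, and combine a union bound with $\P[X\geq1/2]\geq1/(8\bar e)$. With probability at least $1/(16\bar e)-o(1)$, we have both $Y\geq(e^{\beta/2}-1)Z$ and $Z^*\leq(Ne^{\beta x})^dZ$. Therefore
\begin{equation}\label{eq:plower}
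\liminf_M\bar p_M\geq ce^{-C\sqrt N},
\end{equation}
which proves the first claim.

\emph{Step 2: removing $d-1$ unshared hyperedges.} Let $MD_K$ be the number of hyperedges of $\cM^2\setminus\cM^1$ with cost at most $K$. Expand $Q_{12}D_K^{d-1}$ as a sum over a shared special hyperedge $a$ and unshared hyperedges $b_1,\dots,b_{d-1}$. Terms with a repetition contribute $O(1/M)$. In the other terms the $d$ hyperedges are disjoint, since they all belong to $\cM^2$.

Apply the Mecke formula to these $d$ hyperedges. Let $B=b_1\cup\dots\cup b_{d-1}$ and $Y_B=Z(-a-B)$. After the insertion,
\[
\Big\langle n_a\prod_l(1-n_{b_l})\Big\rangle\leq p^*(\xi_a),\qquad\Big\langle n_a\prod_ln_{b_l}\Big\rangle\leq\min\{1,Y_B/Z^*\}.
\]
Hence
\begin{equation}\label{eq:step2}
\E\langle Q_{12}D_K^{d-1}\rangle\leq\kappa_MK^{d-1}\int_0^1\psi(\xi)\,\E\big[p^*(\xi)\min\{1,Y_B/Z^*\}\big]d\xi+o(1),
\end{equation}
where $B$ is now an independent uniform set with $d-1$ nodes in each $A_j\setminus a$.

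\emph{Step 3: many equivalent ways to cover $a$.} For $k\leq N$, take the $k$-th inserted hyperedge at each of the $d$ nodes of $a$. Let $B_k$ be the set of their nodes outside $a$. It also has $d-1$ nodes in each $A_j$. Up to $o(1)$ in total variation, $B_1,\dots,B_N$ are independent copies of $B$, independent of the hyperedges avoiding $a$, and
\[
Z^*\geq e^{-\beta d}\sum_{k=1}^NY_{B_k}.
\]
Put $\epsilon=N^{-1/3}$. Given the hyperedges avoiding $a$, choose $y$ such that $\P_B[Y_B>y]\leq\epsilon\leq\P_B[Y_B\geq y]$. By the Chernoff bound, except with probability $e^{-\epsilon N/8}$, at least $\epsilon N/2$ of the $Y_{B_k}$ are at least $y$. In that case
\[
\E_B\min\{1,Y_B/Z^*\}\leq\epsilon+\frac{2e^{\beta d}}{\epsilon N}\leq CN^{-1/3}.
\]
By (\ref{eq:plower}), the exceptional probability $e^{-N^{2/3}/8}$ is at most $CN^{-1/3}\bar p_M$ for large $M$. So (\ref{eq:u}) and (\ref{eq:step2}) give
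\begin{equation}\label{eq:step3}
\E\langle Q_{12}D_K^{d-1}\rangle\leq CK^{d-1}N^{-1/3}u_M+o(1).
\end{equation}

\emph{Step 4: conclusion.} Let $\delta\leq1$ and $K=\delta^{-2}$. Since $\E\langle D_{12}-D_K\rangle\leq\bar e/K$, Lemma~\ref{lem:iso} gives
$\P[\cM^1\neq\cM^2,\ D_K\leq\delta]\leq C\delta^{1/3}$.
On this event we use $Q_{12}\leq U_\psi(\cM^1)/M$ and Corollary~\ref{cor:conc}. On the event $D_K>\delta$ we use (\ref{eq:step3}). Altogether
\[
\E\big\langle Q_{12}\one[\cM^1\neq\cM^2]\big\rangle\leq C\big(\delta^{1/3}+\delta^{-3(d-1)}N^{-1/3}\big)u_M+o(1).
\]
Take $\delta=N^{-1/(9d)}$.
\end{pf}

\section{The frozen phase}\label{sec:frozen}

\subsection{Gibbs weights}

Put $I_{kl}=\one[\cM^k=\cM^l]$ and $v_M=\E\langle U_{\psi'}\rangle/M$. Let $F$ be a function of $(I_{ll'})_{l,l'\leq k}$ with $|F|\leq1$.

Condition on the positions of the light hyperedges and on all other hyperedges. This determines which hyperedges are special, and leaves the light costs independent and uniform on $[0,1]$. Since $\psi(0)=\psi(1)=0$, integration by parts in each special cost gives
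\begin{equation}
\frac1M\E\big\langle F\,U_{\psi'}(\cM^1)\big\rangle=\beta\,\E\Big\langle F\Big(\sum_{l=1}^kQ_{1l}-kQ_{1,k+1}\Big)\Big\rangle .
\end{equation}
Write $Q_{1l}=I_{1l}U_\psi(\cM^1)/M+(1-I_{1l})Q_{1l}$. By Corollary~\ref{cor:conc} and Proposition~\ref{prop:private},
\begin{equation}\label{eq:gg0}
\Big|\frac{v_M}{\beta u_M}\E\langle F\rangle-\E\Big\langle F\Big(\sum_{l=1}^kI_{1l}-kI_{1,k+1}\Big)\Big\rangle\Big|\leq2k\epsilon_N+o(1).
\end{equation}
The case $k=1$, $F=1$ reads
\begin{equation}\label{eq:alpha}
\Big|\frac{v_M}{\beta u_M}-\alpha_M\Big|\leq2\epsilon_N+o(1).
\end{equation}
Substitute (\ref{eq:alpha}) into (\ref{eq:gg0}). The resulting inequality involves $N$ only through its error term, so we may let $N\to\infty$:
\begin{equation}\label{eq:gg}
\E\langle FI_{1,k+1}\rangle=\frac1k\,\E\Big\langle F\Big(\sum_{l=1}^kI_{1l}-\alpha_M\Big)\Big\rangle+o(1).
\end{equation}

Suppose that $\alpha_M\to\alpha$ along a subsequence. By Lemma~\ref{lem:cav}, $\alpha>0$. By (\ref{eq:gg}) and symmetry, replica $k+1$ joins a given group of $j$ equal replicas with limiting conditional probability $(j-\alpha)/k$. This is the Chinese restaurant process with parameters $(\alpha,0)$. For $\alpha<1$, its ranked frequencies have law ${\rm PD}(\alpha)$. Convergence of the sampled partitions implies coordinatewise convergence in law of the ranked weights; see~\cite[Chapters 2 and 3]{Pitman} for both facts. The limit has total mass one, so the convergence holds in $\ell^1$. If $\alpha=1$, then $\E[w_0^2]\leq1-\alpha_M\to0$. In summary,
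\begin{equation}\label{eq:pd}
\alpha_M\to\alpha<1\ \Longrightarrow\ (w_k)\to{\rm PD}(\alpha)\text{ in law},\qquad\alpha_M\to1\ \Longrightarrow\ w_0\to0 .
\end{equation}

\subsection{Critical temperature}

It remains to show that $\alpha_M(\beta)$ converges, and to relate its limit to the entropy.

For each $N$ and each of the two functions $\psi,\psi'$, the function $M^{-1}\E\ln Z_M(\beta,t)$ is convex in $(\beta,t)$ and locally bounded. From any subsequence we can extract a further one along which all these functions converge locally uniformly. We work along it.

Each limit $\Lambda(\beta,t)$ satisfies $\Lambda(\beta,0)=\phi(\beta)$. By Proposition~\ref{prop:diff}, it is differentiable in $t$ at $t=0$. By convexity, $u_M$ and $v_M$ converge to these derivatives, which we call $u(\beta)>0$ and $v(\beta)$. The derivatives are continuous in $\beta$, being both infima and suprema of continuous difference quotients. By (\ref{eq:alpha}), $\alpha_M(\beta)$ converges to a limit $\alpha(\beta)$, and
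\begin{equation}\label{eq:limit}
\beta\alpha(\beta)=\lim_{N\to\infty}v(\beta)/u(\beta)
\end{equation}
locally uniformly. So $\alpha$ is continuous. It is positive by Lemma~\ref{lem:cav}, and less than one for large $\beta$ by Lemma~\ref{lem:iso}.

Suppose that $\alpha(\beta)<1$ and $\beta'>\beta$. The Gibbs weights at $\beta'$ are the normalized $(\beta'/\beta)$-th powers of those at $\beta$. This operation is continuous in $\ell^1$ and maps ${\rm PD}(\alpha)$ to ${\rm PD}(\alpha\beta/\beta')$. Since $\E\sum_kw_k^2=1-\alpha$ under ${\rm PD}(\alpha)$, we get $\beta'\alpha(\beta')=\beta\alpha(\beta)$. Together with continuity, this shows that there is a $\beta_*\in(0,\infty)$ with
\begin{equation}\label{eq:star}
\alpha(\beta)=\min\{1,\beta_*/\beta\}.
\end{equation}

For $\beta>\beta_*$, the variable $\ln Z+\beta E_0=-\ln w_0$ is tight by (\ref{eq:pd}). Thus $E_0/M\to f(\beta)$ for every such $\beta$. It follows that $f$ is constant, and $s=0$, on $[\beta_*,\infty)$.

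Now let $\beta<\beta_*<\beta'$. Since $s$ is nonincreasing, $s(\beta)\geq0$. Suppose that $s(\beta)=0$, so that $f(\beta)=f(\beta')$. Monotonicity of $\ell^p$ norms gives
\[
\Lambda(\beta,\beta t)/\beta\geq\Lambda(\beta',\beta't)/\beta'\qquad\text{for all real }t,
\]
with equality at $t=0$. The derivatives at $t=0$ must then agree, so $u(\beta)=u(\beta')$ and $v(\beta)=v(\beta')$ for every $N$. By (\ref{eq:limit}) and (\ref{eq:star}) this means $\beta=\beta_*$, a contradiction.

Hence $\beta_*$ equals
\begin{equation}
\beta_c:=\inf\{\beta:s(\beta)=0\},
\end{equation}
which does not depend on the subsequence. Therefore $\alpha_M(\beta)\to\min\{1,\beta_c/\beta\}$ along the full sequence. With (\ref{eq:pd}) and Proposition~\ref{prop:free}, this proves parts (i) and (ii) of Theorem~\ref{thm} in the Poisson model, with $e_0=f(\beta_c)$.

\subsection{Excited states}

By the comparisons in Sec.~\ref{sec:bounds} and Appendix~\ref{app:B}, the limits of $M^{-1}\ln Z$ and of the Gibbs weights are the same for exponential and for uniform costs. So is the bound of Lemma~\ref{lem:iso}, up to $o(1)$. The identity $\ln Z+\beta E_0=-\ln w_0$ then gives the limit of $E_0/M$ in these models too.

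Fix $\beta>\beta_c$. By (ii), jointly in $k$,
\[
E_k-E_{k-1}=\frac1\beta\ln\frac{w_{k-1}}{w_k}\ \longrightarrow\ \frac1{\beta_c}\ln\frac{\Gamma_{k+1}}{\Gamma_k}\qquad\text{in law.}
\]
The ratios $\Gamma_k/\Gamma_{k+1}$ are independent, with distribution functions $x^k$ on $[0,1]$. This proves (iii). Finally, Lemma~\ref{lem:iso} gives
\[
\P[D(\cM_k,\cM_l)\leq\delta]\leq\P[w_kw_l\leq\eta]+C\delta^{1/3}/\eta+o(1).
\]
The limit of $w_kw_l$ is positive almost surely. Letting $M\to\infty$, then $\delta\to0$, then $\eta\to0$ proves (iv). \hfill$\square$

\section{Conclusion}

For every $d\geq3$, the random $d$-partite matching problem freezes at a positive temperature, and its low-lying spectrum is that of the random energy model. The proof follows the explanation offered in~\cite{MMR05}. Hard constraints keep distinct matchings apart (Lemma~\ref{lem:iso}). The geometry of the random hypergraph then turns this separation into independence of the energies (Proposition~\ref{prop:private}).

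Two predictions of~\cite{MMR05} about this phase are not settled by our argument. One is the replica symmetric formula for $f$ at $\beta<\beta_c$, which would give the values of $\beta_c$ and $e_0$. The other is the concentration of the overlap between distinct low-lying matchings at a single value. Both depend on excluding a further transition at a temperature above the freezing point. We have also not treated the non-partite version of the problem.

\appendix

\section{Proof of Proposition~\ref{prop:diff}}\label{app:A}

We mix two systems of size $M$ as in Lemma~\ref{lem:blocks}. The difficulty is that changing the hyperedges at one node changes the degrees of other nodes, and with them the set of special hyperedges. To prevent this, we keep a reserve of hyperedges attached to ghost nodes.

\subsection{The interpolating system}

Let $M$ be large and $m=M^{2/3}$. Each $A_j$ has $2M$ nodes, with types $+$, $-$ or $0$. In each $A_j$, the numbers $\#_\pm$ of nodes of type $\pm$ will satisfy
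\begin{equation}\label{eq:adm}
\#_\pm\leq M,\qquad|\#_+-\#_-|\leq m+1 .
\end{equation}
For a sign $\sigma$, let $\omega_\sigma(i)$ be $1$, $0$ or $\frac12(1+1/m)$ according to whether $i$ has type $\sigma$, $-\sigma$ or $0$. Add to $A_j$ a ghost node $*_j$ with
\[
\omega_\sigma(*_j)=M+3m-\sum_{i\in A_j}\omega_\sigma(i)\in[m,4m].
\]
Hyperedges of sign $\sigma$ appear on $(i_1,\dots,i_d)$ at rate $M^{1-d}\prod_j\omega_\sigma(i_j)$ per unit cost.

Matchings cover the real nodes and cannot use a hyperedge containing a ghost. However, all light hyperedges count in the degrees. A hyperedge of sign $\sigma$ has weight $e^{-\beta\xi}$, multiplied by $e^{\sigma t\psi(\xi)}$ if it is special. Let $Z$ be the partition function, and put
\[
z=e^{2M\phi(\beta)},\qquad\Psi=\ln(z+Z).
\]

\begin{lemma}\label{lem:step}
Fix the types of all nodes other than $i\in A_j$, so that (\ref{eq:adm}) holds for each of the three types of $i$. Write $\E_\tau$ for the expectation when $i$ has type $\tau$. Then, uniformly in the other types,
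\[
\E_0\Psi\geq\tfrac12(\E_+\Psi+\E_-\Psi)-Ct^{3/2}-o(1).
\]
\end{lemma}

We first deduce the proposition. When all types are $0$, the signs are independent, uniform and independent of everything else. Averaging $Z$ over them gives at most $(\cosh t)^{2M}$ times its value at $t=0$. That value is distributed as $Z_{2M}(\beta(1+1/m)^{-d})$. By Jensen's inequality, (\ref{eq:ebar}) and Proposition~\ref{prop:free},
\begin{equation}\label{eq:start}
\E\Psi\leq\ln z+Mt^2+o(M).
\end{equation}

In each $A_j$, give the nodes independent uniform signs as their types, one at a time. Stop when one sign has been used $M$ times, or when $|\#_+-\#_-|\geq m$. The expected number of nodes left with type $0$ is $O(\sqrt M)$. By Lemma~\ref{lem:step}, the whole procedure increases $\E\Psi$ by at most $CMt^{3/2}+o(M)$.

Use the remaining nodes to complete the two types into blocks of size $M$. Take the hyperedges of sign $\sigma$ inside block $\sigma$, and multiply the cost of each by $\prod_j\omega_\sigma(i_j)\in[2^{-d},1]$. This produces two independent standard instances, with partition functions $Z_M(\beta,t)$ and $Z_M'(\beta,-t)$. We compare their product with $Z$.

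As in Lemma~\ref{lem:blocks}, undoing the change of costs loses $O(\sqrt M)$ in expectation. Call a node exceptional if it has type $0$, or if it lies in a hyperedge that is light in either system and contains a ghost or a node of type $0$. The expected number of exceptional nodes is $O(m)$. A hyperedge with no exceptional node has the same cost in both systems, and is special in one exactly when it is special in the other. Therefore
\[
\ln Z\geq\ln Z_M(\beta,t)+\ln Z_M'(\beta,-t)-R,\qquad R\geq0,\quad\E[R]=O(m).
\]
Since $\Psi-\ln z\geq(\ln Z-\ln z)_+$, comparison with (\ref{eq:start}) proves Proposition~\ref{prop:diff}.

\subsection{Proof of Lemma~\ref{lem:step}}

\emph{Step 1: the pool.} Let $\mathcal F$ be the instance with $i$ and $*_j$ merged into one node. The sums $K_\sigma=\omega_\sigma(i)+\omega_\sigma(*_j)\in[m,5m]$ do not depend on the type of $i$, so neither does the law of $\mathcal F$. The \emph{pool} is the set of hyperedges containing the merged node. Given $\mathcal F$, each pool hyperedge of sign $\sigma$ belongs to $i$ independently with probability $\omega_\sigma(i)/K_\sigma$. Those that do form the \emph{star} of $i$.

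The degrees of all other real nodes are determined by $\mathcal F$. So are the following quantities, for each pool hyperedge $a$.
\begin{itemize}
\item $Y_a$ is the partition function with $i$ and the other nodes of $a$ removed, all remaining hyperedges keeping their weights. It is zero if $a$ contains a second ghost.
\item $\eta_a=e^{-\beta\xi_a}Y_a$.
\item $g_a=\sigma\psi(\xi_a)$ if $a$ is light, has sign $\sigma$, and its other nodes are real and have degree $N+1$. Otherwise $g_a=0$.
\end{itemize}
For a multiset $\cS$ of pool hyperedges, let $S=\sum_{a\in\cS}\eta_a$, and let $\chi$ be the indicator that $\cS$ has exactly $N+1$ light elements. Put $\Psi(\cS)=\ln(z+\sum_{a\in\cS}\eta_ae^{tg_a\chi})$. This equals $\Psi$ when $\cS$ is the star. Since $|g_a|\leq1$,
\begin{equation}\label{eq:taylor}
0\leq\Psi(\cS)-\ln(z+S)-t\,\Xi\leq t^2/2,\qquad\Xi=\frac{\chi\sum_{a\in\cS}g_a\eta_a}{z+S}.
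\end{equation}

\emph{Step 2: Poisson stars.} Let $\nu_\sigma$ give mass $\pi_\sigma=-\ln(1-1/K_\sigma)$ to each pool hyperedge of sign $\sigma$, and let $\nu_0=(\nu_++\nu_-)/2$. Given $\mathcal F$, let $\cS_\tau$ be a Poisson multiset with intensity $\nu_\tau$.

The support of $\cS_\pm$ has the law of the star of type $\pm$. The support of $\cS_0$ can be coupled inside the star of type $0$, because $1-\sqrt{1-1/K_\sigma}\leq(1+1/m)/(2K_\sigma)$. The pool has $O(m)$ light elements on average, and each is treated differently by the star and by $\cS_\tau$ with probability $O(m^{-2})$. So the value of $\chi$ is changed with probability $O(1/m)$, and such a change alters $\Psi$ by at most $2t$.

At fixed $\chi$, $\Psi$ is increasing in $\cS$. Given the support of $\cS_0$, each multiplicity has mean $1+O(1/m)$, so by Jensen's inequality the multiplicities add at most $O(1/m)$ to the mean of $\Psi$. Thus
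\[
\E_\pm\Psi\leq\E\,\Psi(\cS_\pm)+o(1),\qquad\E_0\Psi\geq\E\,\Psi(\cS_0)-o(1),
\]
and it suffices to prove the lemma for the Poisson stars.

\emph{Step 3: gain and loss.} Condition on $\mathcal F$. For $T>0$ let $d\mu=e^{-Tz}dT/T$ and
\[
G_\tau=\sum_a\nu_\tau(a)(1-e^{-T\eta_a}),\qquad L_\tau=\sum_{a\text{ light}}\nu_\tau(a)e^{-T\eta_a},\qquad P_\tau=\sum_a\nu_\tau(a)g_aT\eta_ae^{-T\eta_a}.
\]
For each of these functions, the value for $\tau=0$ is the average of the values for $\tau=\pm$. Let $q(x)=e^{-x}x^N/N!$, so that $|q|\leq1$ and $|q'|\leq1$. The Laplace functional and the Mecke formula give, for $\cS=\cS_\tau$,
\[
\E[\ln(z+S)\,|\,\mathcal F]=\ln z+\int(1-e^{-G_\tau})\,d\mu,\qquad\E[\Xi\,|\,\mathcal F]=\int P_\tau e^{-G_\tau}q(L_\tau)\,d\mu .
\]
By (\ref{eq:taylor}), the conditional mean of $\Psi(\cS_0)-\frac12[\Psi(\cS_+)+\Psi(\cS_-)]$ is at least $\Theta-t|J|-t^2/2$, where
\[
\Theta=\frac12\int\Delta^2d\mu,\qquad\Delta=e^{-G_+/2}-e^{-G_-/2},\qquad J=\frac12\sum_\sigma\int P_\sigma\big[e^{-G_\sigma}q(L_\sigma)-e^{-G_0}q(L_0)\big]d\mu .
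\]
The bracket is at most $e^{-G_\sigma/2}|\Delta|+\frac12e^{-G_0}|L_+-L_-|$ in absolute value. To control $L_+-L_-$, define
\[
R_\sigma(T)=L_\sigma(T)+G_\sigma(T)-G_\sigma(e^{-\beta}T)-1 .
\]
We have $\frac12e^{-G_0/2}|G_+-G_-|\leq|\Delta|$, and $G_0$ is increasing. Hence
\[
\tfrac12e^{-G_0(T)}|L_+-L_-|(T)\leq e^{-G_0(T)/2}\big(|\Delta(T)|+|\Delta(e^{-\beta}T)|\big)+\tfrac12e^{-G_0(T)}\big(|R_+|+|R_-|\big)(T).
\]

Let $\ell$ be the $(\nu_++\nu_-)$-mass of the light pool hyperedges, so that $\E[\ell]=2+o(1)$. Then $|P_\sigma|\leq\min\{\ell,TG_\sigma'\}$, and $G'_\sigma\leq2G_0'$. This gives $\int P_\sigma^2e^{-G_\sigma}d\mu\leq\ell$ and $\int P_\sigma^2e^{-G_0}d\mu\leq2\ell$. A change of variable gives $\int\Delta(e^{-\beta}T)^2d\mu\leq2\Theta$. By the Cauchy--Schwarz inequality,
\[
|J|\leq6\sqrt{\ell\Theta}+\frac12\sum_\sigma\int_0^\infty|R_\sigma|\,G_0'e^{-G_0}\,dT .
\]
Since $\Theta-6t\sqrt{\ell\Theta}\geq-9\ell t^2$, it remains to prove that
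\begin{equation}\label{eq:lln}
\E\int_0^\infty|R_\sigma|\,G_0'e^{-G_0}\,dT\leq C\sqrt t+o(1).
\end{equation}

\emph{Step 4: a law of large numbers.} Let $\zeta$ be an independent exponential variable of mean one, and put $T^*=\zeta/\sum_{a\in\cS_0}\eta_a$. The denominator is positive almost surely, because by (\ref{eq:adm}) infinitely many pool hyperedges have $Y_a>0$. Given $\mathcal F$, the density of $T^*$ is $G_0'e^{-G_0}$. So the left side of (\ref{eq:lln}) is $\E|R_\sigma(T^*)|$.

By definition, $R_\sigma(T)+1=\pi_\sigma\sum_a\varrho(\xi_a,TY_a)$, where the sum is over the pool hyperedges of sign $\sigma$ and
\[
\varrho(\xi,y)=\exp\big(-ye^{-\beta(\xi+1)}\big)-\one[\xi>1]\exp\big(-ye^{-\beta\xi}\big)\in[0,1].
\]
The integral of $\varrho$ over $\xi$ telescopes: $\int_0^\infty\varrho(\xi,y)\,d\xi=1$ \emph{for every} $y\geq0$. Also, $\int_0^1\varrho(\xi,y)\,d\xi$ is 1-Lipschitz in $\ln y$, and hence so is $\int_1^\infty\varrho(\xi,y)\,d\xi$.

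We have $\varrho(\xi_a,T^*Y_a)\leq\one[a\text{ light}]+T^*\eta_a$. So the hyperedges belonging to $\cS_0$ contribute $O(1/m)$ in expectation to $R_\sigma(T^*)+1$. Let $\Sigma$ be the contribution of the others. These form a Poisson process, independent of all remaining randomness, whose total rate per unit cost is
\[
e^{-\pi_\sigma/2}K_\sigma(1+3m/M)^{d-1}=(1+o(1))/\pi_\sigma .
\]

Compute $\E[\Sigma]$ and $\E[\Sigma^2]$ by the Mecke formula, inserting one or two such hyperedges. An inserted hyperedge affects the $Y$'s and $T^*$ only through degrees. If it is not light, it has no effect. If it is light, its effect does not depend on its cost, and it changes the degrees of at most $d-1$ nodes. Every $Y$, and $T^*$, is then multiplied by a factor in $[e^{-dt},e^{dt}]$.

Split each cost integral at $\xi=1$ and use the two properties of $\varrho$. For one inserted hyperedge or for two, the integral is $1+O(t)$. The diagonal terms of $\Sigma^2$ contribute at most $\pi_\sigma\E[\Sigma]=o(1)$. Thus $\E[\Sigma]$ and $\E[\Sigma^2]$ both equal $1+O(t)+o(1)$. So $\E[(\Sigma-1)^2]=O(t)+o(1)$, which proves (\ref{eq:lln}) and the lemma. \hfill$\square$

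\section{Uniform costs}\label{app:B}

We first show, in the Poisson model, that the largest cost in a Gibbs sample is $o(M)$ in probability. Since $\E\langle H\rangle\leq\bar eM$, it suffices to exclude costs in $(\epsilon M,KM]$ for fixed $\epsilon$ and $K$.

Put $\eta=\beta\epsilon/6$, and let $\mathcal B$ be the event $|\ln Z-M\phi|\geq\eta M$. Let $\mathcal N(x)=\sum_{a:\,\xi_a>xM}\langle n_a\rangle$. This is at most $\langle H\rangle/(xM)$, so it is bounded in $L^2$. By Proposition~\ref{prop:free}, $\E[\mathcal N(x)\one_{\mathcal B}]\to0$ for every $x>0$.

Outside $\mathcal B$, consider the hyperedges with cost in $(\epsilon M,KM]$. Their expected number is $O(M^2)$, so those with $\langle n_a\rangle\leq e^{-\eta M}$ contribute $o(1)$. For any other, halving its cost increases $\langle n_a\rangle$ and raises $Z$ to at least $e^{\beta\epsilon M/2}e^{-\eta M}e^{M(\phi-\eta)}=e^{M(\phi+\eta)}$. This moves the instance into $\mathcal B$. By the Mecke formula and the substitution $\xi\mapsto\xi/2$, these hyperedges contribute at most $2\E[\mathcal N(\epsilon/2)\one_{\mathcal B}]\to0$. This proves the claim, which carries over to the exponential model.

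Now couple uniform and exponential costs by $\tilde\xi_a=M^{d-1}(1-e^{-\xi_a/M^{d-1}})$, so that $0\leq\xi_a-\tilde\xi_a\leq\xi_a^2/(2M^{d-1})$. A tilde refers to the uniform model. We have $\tilde Z\geq Z$ and $\E[\tilde Z(\beta/2)]\leq(2/\beta)^M$, and $M^{-1}\ln Z$ converges. Hence, for a large constant $C$, both Gibbs measures give the set $\{\tilde H>CM\}$ a weight tending to zero in probability.

On the complement of this set, $H\leq2CM$ for large $M$. Since $d\geq3$,
\[
0\leq H(\cM)-\tilde H(\cM)\leq\frac CM\max_{a\in\cM}\xi_a\leq2C^2 .
\]
By the first part, this bounded difference tends to zero in probability under the Gibbs measure of the exponential model. Therefore $\tilde Z/Z\to1$, and the total variation distance between the two Gibbs measures tends to zero, in probability.

\end{document}
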